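# Universal Approximation on Neural Fields with One Frozen Local Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal approximation theorems for general maps between fields give the network spatial coordinates or position-dependent weights. The convolutional NF-Nets used in practice have neither. We construct a single filter, supported in an arbitrarily small ball, that makes them universal on every bounded connected open subset of $\mathbb R^d$. The filter is never trained: only linear combinations of channels and constant biases depend on the target. The number of convolution layers is independent of the accuracy and is within two of the minimum possible, even for networks with trained filters and positional encodings. Alternatively, four channels suffice for maps between scalar fields. With a smooth activation, the networks satisfy a Koksma–Hlawka bound under every discretization.

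**Keywords:** Neural fields, continuous convolution, discretization invariance, universal approximation

## 1. Introduction

A neural field (NF) stores a signal as a function that can be queried anywhere in its domain. NF-Nets process such signals through integral layers, so one set of weights can be used with many discretizations. They were introduced in *Discretization Invariant Learning on Neural Fields* (DIL, 2022) and developed by Wang and Golland (2023). The main result, Theorem 5 of DIL, states that NF-Nets approximate Lipschitz maps between classes of bounded variation, in mean with respect to a finite measure.

However, that theorem does not cover the convolutional NF-Nets that are actually implemented. Its proof reads the input at prescribed points and rebuilds the output with an unspecified interpolator. Uniform approximation of continuous maps is known for neural operators (Kovachki et al., 2023), even when their only nonlocal operation is a global average (Lanthaler et al., 2023). These networks are also told where each point lies. A local convolution sees only displacements between nearby points, and on a periodic domain it can produce only translation equivariant maps.

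We show that on a bounded Euclidean domain, universality requires no positional input, no global layer and no trainable spatial parameter. One fixed local filter works for all domains, targets and accuracies, at nearly optimal depth. The boundary breaks translation symmetry, and the main work is to prove that our filter turns this into complete information about position, however irregular or symmetric the domain is. To our knowledge, this is the first universality theorem for general maps between fields under these restrictions.

## 2. Principles of Single-Filter NF-Nets

This section defines the networks and states our results on approximation, depth and discretization. Proofs are in Appendix C.

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open. Fields on $\Omega$ are extended by zero. We write $|A|$ for Lebesgue measure and $B_r$ for the open ball of radius $r$ about the origin. A filter $k$ acts by

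$$Ku(x)=(k*u)(x)=\int_\Omega k(x-z)u(z)\,dz .$$

Fix a continuous activation $\sigma:\mathbb R\to\mathbb R$ that is not a polynomial, such as ReLU or tanh.

**Definition 1** *A $k$-Net is a finite composition of the following layers, acting on fields on $\Omega$:*

1. *a linear combination of channels, $u(x)\mapsto Wu(x)+b$, with $W$ and $b$ constant;*
2. *an activation layer, which applies $\sigma$ to some channels and keeps the others;*
3. *a convolution layer, which applies $K$ to some channels and keeps the others.*

Thus a $k$-Net is a convolutional NF-Net with skip connections in which all filters equal $k$.

**Definition 2** *For open $U\subset\Omega$, put $U^{(0)}=U$ and $U^{(i+1)}=(U^{(i)}+B_r)\cap\Omega$. The hop diameter $H=H(\Omega,r)$ is the least integer such that $U^{(H)}$ is dense in $\Omega$ for every nonempty open $U\subset\Omega$.*

It follows that $U^{(H+1)}=\Omega$. For convex $\Omega$ we have $H=\lceil\operatorname{diam}(\Omega)/r\rceil$. For every connected $\Omega$, $H$ is finite. Indeed, any two points are joined by a chain in $\Omega$ with steps shorter than $r$. Alternate points of a shortest chain are $r$-separated, which bounds its length.

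### 2.2. Universality via Graded Filters

For $2m>d$, let $E_m$ be the standard fundamental solution of $\Delta^m$, so that $\Delta^mE_m=\delta_0$. It is a nonzero multiple of $|z|^{2m-d}$ for odd $d$ and of $|z|^{2m-d}\log|z|$ for even $d$. It is smooth away from $0$ and belongs to $C^{2m-d-1}(\mathbb R^d)$.

**Definition 3** *A function $k\in C^d(\mathbb R^d)$ supported in $\overline{B_r}$ is a graded filter of radius $r$ if there are distinct points $v_1,v_2,\ldots$ forming a dense subset of $B_r$, integers $d/2<m_1<m_2<\cdots$, and nonzero reals $a_1,a_2,\ldots$ such that*

$$k-\sum_{i\le j}a_iE_{m_i}(\cdot-v_i)\in C^{2m_j}(\mathbb R^d)\qquad\text{for every }j. \tag{1}$$

Such a filter marks each displacement $v_j$ with its own order of smoothness. Section 3 constructs one for every $d$ and $r$.

**Theorem 4 (Universality with One Frozen Filter)** *Let $k$ be a graded filter of radius $r$, and suppose $H=H(\Omega,r)<\infty$. Let $\mathcal G\subset L^1(\Omega,\mathbb R^c)$ be compact and uniformly bounded. Let $\mathcal R:\mathcal G\to L^p(\Omega,\mathbb R^{c'})$ be continuous, where $1\le p<\infty$. For every $\epsilon>0$ there is a $k$-Net $\mathcal T$ with*

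$$\sup_{f\in\mathcal G}\|\mathcal R[f]-\mathcal T[f]\|_{L^p(\Omega)}<\epsilon .$$

*The network can be chosen to satisfy either one of the following:*

*(a) it has at most $H+2$ convolution layers;*

*(b) it has at most $c+c'+2$ channels in every layer.*

*The same holds with $p=\infty$ if $\mathcal R$ maps continuously into $C(\overline\Omega,\mathbb R^{c'})$.*

**Proposition 5 (Necessary Depth)** *For every $\Omega$ with $H<\infty$, there are a set $\mathcal G$ of two smooth fields and a bounded linear map $\mathcal R$ that cannot be approximated on $\mathcal G$ with fewer than $H$ convolution layers. This remains true if the network may use arbitrary integrable filters supported in $\overline{B_r}$ and pointwise layers that depend on position.*

Freezing the filter and removing the coordinates therefore costs at most two convolution layers.

### 2.3. Discretization Invariance

Suppose $\Omega\subset[0,1]^d$, and fix a Borel partition $S_1,\ldots,S_n$ of $\Omega$. As in DIL, we use the variation of Brandolini et al. (2013),

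$$V(g)=\sum_{\alpha\in\{0,1\}^d}2^{d-|\alpha|}\int_{[0,1]^d}|\partial^\alpha g| .$$

Let $\mathcal G_{V^*}$ consist of the fields each of whose channels agrees on each $S_i$ with some $g\in C^d([0,1]^d)$ satisfying $V(g)\le V^*$.

For a set $X\subset[0,1]^d$ of $N$ points, define

$$K^Xu(x)=\frac1N\sum_{z\in X\cap\Omega}k(x-z)u(z),\qquad D(X)=\max_i\sup_{t\in[0,1]^d}\left|\frac{\#(X\cap S_i\cap[0,t])}{N}-|S_i\cap[0,t]|\right| .$$

The discretized network $\mathcal T^X$ uses $K^X$ in place of $K$.

**Proposition 6 (Discretization Invariance)** *If $k$ and $\sigma$ are of class $C^d$, then for every $k$-Net there is a constant $C=C(\mathcal T,V^*,n)$ such that, for every $X$,*

$$\sup_{f\in\mathcal G_{V^*}}\ \sup_{x\in\Omega}|\mathcal T^X[f](x)-\mathcal T[f](x)|\le C\,D(X).$$

*If $\sigma$ is only continuous, the left side still tends to zero as $D(X)\to0$.*

**Corollary 7** *Let $k$ and $\Omega\subset[0,1]^d$ be as in Theorem 4. Let $\mathcal G\subset\mathcal G_{V^*}$, and let $\mathcal R:\mathcal G\to L^1(\Omega,\mathbb R^{c'})$ be uniformly continuous in the $L^1$ norm, for example Lipschitz. For every $\epsilon>0$ there are $\delta>0$ and a $k$-Net, satisfying either (a) or (b) as desired, such that*

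$$\|\mathcal R[f]-\mathcal T[f]\|_{L^1}<\epsilon\quad\text{and}\quad\|\mathcal R[f]-\mathcal T^X[f]\|_{L^1}<\epsilon$$

*for all $f\in\mathcal G$ and all $X$ with $D(X)<\delta$.*

The piecewise smooth fields of DIL are restrictions of smooth functions to a Borel set $S\subset[0,1]^d$. We read their variation bound as a bound on $V(f)$, which is how equation (10) of that paper uses it. Take $\Omega=(0,1)^d$, partitioned into $\Omega\cap S$ and $\Omega\setminus S$, and extend the fields by zero. Integrating Corollary 7 against any finite measure gives the Euclidean case of Theorem 5 of DIL.

Vector outputs are obtained by approximating a constant field and averaging it. Vector inputs from a compact set can be supplied as constant fields.

## 3. Design of the Filter

Choose distinct points $v_j$ dense in $B_r$, and cutoffs $\chi_j\in C_c^\infty(B_r)$ equal to $1$ near $v_j$. Fix an integer $m_0\ge d$ and put $m_j=m_0+jd$. Then $E_{m_j}\in C^{2m_{j-1}}$. Define

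$$k_*=\sum_{j\ge1}a_j\,\chi_j\,E_{m_j}(\cdot-v_j),\qquad a_j=2^{-j}\,\big\|\chi_jE_{m_j}(\cdot-v_j)\big\|_{C^{2m_{j-1}}}^{-1}. \tag{2}$$

The series converges in $C^{2m_0}$, and its tail after the $j$th term converges in $C^{2m_j}$. Each $(\chi_i-1)E_{m_i}(\cdot-v_i)$ is smooth. Hence (1) holds and $k_*$ is graded.

Let $\mathcal D$ be the Fréchet space of smooth functions supported in $\overline{B_r}$. For every $k_0\in\mathcal D$ and $t\ne0$, the filter $k_0+tk_*$ is also graded. So any smooth filter becomes universal on all connected domains after an arbitrarily small perturbation. Once the domain and the input class are fixed, a typical smooth filter already works.

**Proposition 8 (Generic Filters)** *Fix $\sigma$, $r$, $\Omega$ and $\mathcal G$ as in Theorem 4. There is a dense $G_\delta$ set of filters $k\in\mathcal D$ for which Theorem 4(a) holds for all $\mathcal R$ and $\epsilon$.*

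Some condition on the filter is necessary. If $k$ is even and $\Omega=-\Omega$, every $k$-Net commutes with the reflection $x\mapsto-x$.

# Appendix

Appendix A compares our results with earlier work. Appendix B collects analytic facts about graded filters and variation. Appendix C proves the statements in the main text, and Appendix D discusses their scope.

## Appendix A. Related Work

**Approximation of maps between fields** The universal neural operators of Kovachki et al. (2023) have kernels and biases that depend on position. Lanthaler et al. (2023) give the closest result in spirit: one fixed nonlocal operation, the global average, suffices when the pointwise layers receive coordinates. They point out that a positional encoding is necessary in the periodic case. Theorem 4 replaces the average by a local operation and removes the coordinates. Furuya et al. (2024) prove universality at fixed embedding dimension, and Mis et al. (2026) represent discretization-stable operators by Markov kernel networks. When applied to fields, both use global interactions between tokens $(x,f(x))$.

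**Convolutional networks** Yarotsky (2022) approximates translation equivariant maps using trained filters on increasingly fine grids. Islam et al. (2020) and Kayhan and van Gemert (2020) observed that boundary effects reveal position. Hwang and Kang (2022) used zero padding to prove universality on a fixed grid with trained filters. The idea of obtaining position from the boundary comes from these works. Our setting has a continuum of positions, an arbitrary boundary, and a filter fixed before the domain is known. Gavrikov and Keuper (2023) study frozen filters with trained channel combinations experimentally.

**Networks with a fixed kernel** A $k$-Net is a continuous graph neural network with kernel $k(x-z)$. Keriven et al. (2021) study universality of such limits for particular random graph models. Böker et al. (2023) describe their expressive power through a continuous form of color refinement. Like them, we use the Stone–Weierstrass theorem to reduce approximation to separation of points. The new part is the proof of separation for one local kernel on all domains.

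**Other ideas used** The series (2) is an instance of the classical condensation of singularities. Lemma 12 is modeled on unique continuation for nonlocal operators, as in Ghosh et al. (2020), although its proof is different. The bounded-width construction adapts the register programs of Ben-Or and Cleve (1992) and Buhrman et al. (2014).

## Appendix B. Graded Filters and Variation

Regularity of a measurable function is understood up to modification on a null set.

**Lemma 9** *Let $k$ be graded, let $w$ be bounded, measurable and compactly supported, and let $U\subset\mathbb R^d$ be open.*

*(i) If $w$ is $C^{2m_j}$ on $U-v_i$ for all $i\le j$, then $k*w$ is $C^{2m_j}$ on $U$.*

*(ii) Suppose $U$ is a ball and $w$ is integer-valued. If $w$ is constant on each $U-v_i$ with $i<j$, and $k*w$ is $C^{2m_j}$ on $U$, then $w$ is constant on $U-v_j$.*

*(iii) The filter does not vanish identically near any $v_j$. If $k(z)=k(z+h)$ for all $z$ near some $v_j$, then $h=0$.*

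**Proof** By (1),

$$k*w-\sum_{i\le j}a_i(E_{m_i}*w)(\cdot-v_i)\in C^{2m_j}(\mathbb R^d).$$

The function $E_m*w$ is $C^s$ near any point where $w$ is $C^s$. To see this, use a cutoff to split $w$ into a compactly supported $C^s$ function and a function vanishing near the point. Then use that $E_m$ is locally integrable and smooth away from $0$. This proves (i).

In (ii), the same observation shows that $E_{m_j}*w$ is $C^{2m_j}$ on $U-v_j$. Thus $w=\Delta^{m_j}(E_{m_j}*w)$ is continuous on this ball. Being integer-valued, it is constant there.

For (iii), equation (1) shows that $\Delta^{m_l}k$ has a nonzero Dirac mass at $v_l$. Together with (1) for the index $i$, this shows that the points near which $k$ fails to be $C^{2m_i}$ are exactly $v_1,\ldots,v_i$. The first claim follows. If $k=k(\cdot+h)$ near $v_j$, then $v_j+h=v_i$ for some $i\le j$. Hence $k$ is not $C^{2m_i}$ near $v_j$, which forces $i=j$. ■

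For $g\in C^d([0,1]^d)$ and $I\subset\{1,\ldots,d\}$, write $\partial_I=\prod_{i\in I}\partial_i$, and put

$$\|g\|_*=\sum_I\int\sup_{x_{I^c}}|\partial_Ig(x)|\,dx_I .$$

The term $I=\emptyset$ is $\|g\|_\infty$. The following estimates are standard.

**Lemma 10** *We have $\|g\|_*\le2^dV(g)$ and $\|gh\|_*\le\|g\|_*\|h\|_*$. For $\sigma\in C^d$, the norm $\|\sigma\circ g\|_*$ is bounded in terms of $d$, $\sigma$ and an upper bound on $\|g\|_*$. Finally,*

$$\Big|\frac1N\sum_{z\in X\cap S_i}g(z)-\int_{S_i}g\Big|\le\|g\|_*D(X). \tag{3}$$

**Proof** Apply the one-dimensional inequality $\sup|h|\le\int|h|+\int|h'|$ in each variable outside $I$. This gives $\|g\|_*\le\sum_J2^{|J|}\|\partial_Jg\|_{L^1}\le 2^dV(g)$.

The product and chain rules express $\partial_I(gh)$ and $\partial_I(\sigma\circ g)$ through products of derivatives over disjoint subsets $J\subset I$. In the second case these are multiplied by derivatives of $\sigma$ evaluated on the range of $g$. Bound each factor by its supremum over $x_{J^c}$. The resulting integrals factor, which proves the next two claims.

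The identity

$$g(x)=\sum_I(-1)^{|I|}\int_{t_I\ge x_I}\partial_Ig(t_I,\mathbf 1)\,dt_I$$

writes $g$ as a signed mixture of indicators of boxes $[0,t]$, with total mass at most $\|g\|_*$. This proves (3). ■

## Appendix C. Proofs

### C.1. Proof of Theorem 4 (Universality with One Frozen Filter)

We first allow exact multiplication of channels. It will be replaced by activation layers at the end.

**Definition 11** *Let $\mathcal P_0$ be the real polynomials in the symbols $f_1,\ldots,f_c$. Let $\mathcal P_{\ell+1}$ be the polynomials in the expressions $u$ and $Ku$, for $u\in\mathcal P_\ell$. We call the elements of $\mathcal P_\ell$ features of level $\ell$. Given a domain and a bounded input $f$, a feature evaluates to a bounded field $u[f]$, which is set to zero outside the domain. Let $\mathcal Q_\ell\subset\mathcal P_\ell$ be the features in which no $f_i$ occurs.*

On $\Omega$, each $q\in\mathcal Q_\ell$ is a polynomial in convolutions with $k$. The same formula defines a $C^1$ function $\bar q$ on all of $\mathbb R^d$. For $x,y\in\overline\Omega$, write

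$$x\sim_\ell y\quad\text{if}\quad\bar q(x)=\bar q(y)\ \text{ for all }q\in\mathcal Q_\ell .$$

This is a closed equivalence relation.

**Remark (sublevel sets).** On a compact interval, $1_{(-\infty,t)}$ is a bounded pointwise limit of polynomials. By dominated convergence, for $q\in\mathcal Q_\ell$ and $A=\{z\in\Omega:\bar q(z)<t\}$,

$$x\sim_{\ell+1}y\quad\Longrightarrow\quad(k*1_A)(x)=(k*1_A)(y). \tag{4}$$

**Remark (regularity).** Call a $C^1$ map *tame* if, for every $s$, it is $C^s$ on a dense open subset of its domain. Inverses and compositions of tame diffeomorphisms are tame.

Every $\bar q$ is tame. To see this, fix $j$ and induct on the level. If $\bar q$ is $C^{2m_j}$ outside a closed nowhere dense set $Z$, then $\bar q1_\Omega$ is $C^{2m_j}$ outside $Z\cup\partial\Omega$. By Lemma 9(i), its convolution with $k$ is $C^{2m_j}$ outside $\bigcup_{i\le j}((Z\cup\partial\Omega)+v_i)$. This set is closed and nowhere dense, because the boundary of an open set is nowhere dense. Sums and products preserve the property.

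We now prove five lemmas. The first propagates agreement of features. The next three recover position, and the last recovers the input.

**Lemma 12** *Let $f,f'$ be bounded inputs on bounded open sets $\Omega,\Omega'$. Let $U\subset\Omega$ be open and $\ell\ge1$. Suppose the two evaluations of every feature of level $\ell$ agree almost everywhere on $U$. Then those of every feature of level $\ell-1$ agree almost everywhere on $U+B_r$.*

**Proof** Since $U$ is a countable union of balls, we may assume it is a ball. The constant feature $1$ shows that almost every point of $U$ lies in $\Omega'$.

Let $u,u'$ be the two evaluations of a feature of level $\ell-1$. For every polynomial $P$, the hypothesis and continuity of convolutions give

$$k*\big(P(u)1_\Omega-P(u')1_{\Omega'}\big)=0\quad\text{on }U.$$

Fix $t\in\mathbb R$. Passing to a bounded pointwise limit, we obtain $k*w=0$ on $U$, where

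$$w=1_{\Omega\cap\{u<t\}}-1_{\Omega'\cap\{u'<t\}} .$$

By Lemma 9(ii) and induction on $j$, the function $w$ is constant on every $U-v_j$. These open balls cover the connected set $U+B_r$, so $w$ is constant on that set. The constant is zero because $w=0$ almost everywhere on $U$. Letting $t$ range over the rationals gives $u=u'$ almost everywhere on $U+B_r$. ■

**Lemma 13** *For every $h\ne0$, the closed set*

$$Z_h=\{z\in\overline\Omega:\ z+h\in\overline\Omega,\ z\sim_Hz+h\}$$

*has empty interior. In particular, every class of $\sim_H$ has empty interior.*

**Proof** Suppose $Z_h$ has an interior point. Since $\partial\Omega$ is nowhere dense, $Z_h$ contains a ball $U$ with both $U$ and $U+h$ inside $\Omega$.

Take $\Omega'=\Omega-h$ and zero inputs on both domains. The value of a feature on $\Omega'$ at $z$ equals its value on $\Omega$ at $z+h$. Hence all features of level $H$ agree on $U$. Applying Lemma 12 a total of $H$ times shows that $1_{\Omega'}=1$ almost everywhere on $U^{(H)}$.

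That set is open and dense in $\Omega$, so $\overline\Omega+h\subset\overline\Omega$. This contradicts boundedness.

A class with an interior point would give $Z_h$ an interior point for small $h\neq0$. ■

The next lemma is the central step. It shows that any local symmetry of the features would produce a translation symmetry.

**Lemma 14** *There is no tame diffeomorphism $\varphi:U\to U'$ between nonempty open subsets of $\Omega$ such that $\varphi(x)\ne x$ and $\varphi(x)\sim_{H+1}x$ for all $x\in U$.*

**Proof** Suppose $\varphi$ exists. By Baire's theorem and Lemma 13, we can choose $x\in U$, with $y=\varphi(x)$, so that:

1. for every $s$, the map $\varphi$ is $C^s$ on some neighborhood of $x$;
2. none of the points $x-v_i$ or $y-v_i$ lies in $\partial\Omega$;
3. $x-v_i\notin Z_{v_i-v_j}$ whenever $i\ne j$.

For a class $F$ of $\sim_H$, let $\iota(x,F)$ be the least $i$ with $x-v_i\in F$, or $\infty$ if there is none. We claim that

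$$\iota(x,F)=\iota(y,F). \tag{5}$$

The proof uses only conditions 1 and 2, which are symmetric under exchanging $(x,\varphi)$ and $(y,\varphi^{-1})$. It therefore suffices to rule out $j=\iota(x,F)<\iota(y,F)$.

In that case $z=x-v_j$ belongs to $F$, and it lies in $\Omega$ by condition 2. Choose a ball $B$ centered at $x$, with $\overline B\subset U$, such that $\varphi$ is $C^{2m_j}$ on $B$ and $B-v_j\subset\Omega$. Since $F$ is closed, we can also require the compact sets

$$\overline B-v_i\quad(i<j),\qquad\qquad\varphi(\overline B)-v_i\quad(i\le j) \tag{6}$$

to miss $F$. By Lemma 13, there is a point $z'\in(B-v_j)\setminus F$.

Let $C$ consist of $z'$ and the parts of the sets (6) lying in $\overline\Omega$. Each point of the compact set $C$ is distinguished from $z$ by some element of $\mathcal Q_H$. A finite sum of squares therefore gives $q\in\mathcal Q_H$ and $t>0$ with $\bar q(z)=0$ and $\bar q>t$ on $C$.

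Put $w=1_{\Omega\cap\{\bar q<t\}}$. This function vanishes on all the sets (6), equals $1$ near $z$, and equals $0$ near $z'$. By Lemma 9(i), $k*w$ is $C^{2m_j}$ on $\varphi(B)$. By (4),

$$k*w=(k*w)\circ\varphi\quad\text{on }B,$$

so $k*w$ is also $C^{2m_j}$ on $B$. Lemma 9(ii) now makes $w$ constant on $B-v_j$, which contains both $z$ and $z'$. This contradiction proves (5).

Finally, take any $j$ with $x-v_j\in\Omega$, and let $F$ be the class of that point. Condition 3 gives $\iota(x,F)=j$. By (5), $y-v_j\in F$, so $x-v_j\in Z_{y-x}$. These points are dense in a neighborhood of $x$. Since $Z_{y-x}$ is closed, it has an interior point, contrary to Lemma 13. ■

**Lemma 15** *There is a dense open set $O\subset\Omega$ such that the $\sim_{H+1}$ class of every $x\in O$ is $\{x\}$.*

**Proof** Let $U\subset\Omega$ be nonempty and open. We find a nonempty open subset of $U$ whose points have singleton classes.

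Let $\rho$ be the maximum, over $x\in U$, of the dimension of $\operatorname{span}\{\nabla\bar q(x):q\in\mathcal Q_{H+1}\}$. Choose a point and features $q_1,\ldots,q_\rho$ attaining it. Complete $\bar q_1,\ldots,\bar q_\rho$ by linear functions to a tame map $\theta:\mathbb R^d\to\mathbb R^d$ that sends an open set $U_0\subset U$ diffeomorphically onto an open cube.

Suppose $\rho<d$. By maximality, for every $q\in\mathcal Q_{H+1}$, the gradient $\nabla\bar q$ lies in the span of $\nabla\bar q_1,\ldots,\nabla\bar q_\rho$ throughout $U_0$. Thus $\bar q\circ\theta^{-1}$ is independent of the last coordinate on the cube. For small $t\ne0$, the map $x\mapsto\theta^{-1}(\theta(x)+te_d)$, defined on a smaller open set, contradicts Lemma 14.

Hence $\rho=d$, and equivalent points have the same image under $\theta$. By Sard's theorem, the critical values of a $C^1$ map $\mathbb R^d\to\mathbb R^d$ form a null set. Choose $x_1\in U_0$ such that $\theta(x_1)$ is a regular value. It has finitely many preimages $x_1,\ldots,x_s$ in the compact set $\overline\Omega$.

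By the inverse function theorem and compactness, these points have disjoint open neighborhoods $U_1\subset U_0$ and $U_2,\ldots,U_s$ with two properties. Each is mapped diffeomorphically onto the same small ball about $\theta(x_1)$. Together they contain all preimages of that ball in $\overline\Omega$.

Put $\varphi_i=(\theta|_{U_i})^{-1}\circ\theta$ on $U_1$. The class of $x\in U_1$ is contained in $\{x,\varphi_2(x),\ldots,\varphi_s(x)\}$. For $i\ge2$, the set

$$\{x\in U_1:\ \varphi_i(x)\in\overline\Omega,\ \varphi_i(x)\sim_{H+1}x\}$$

is closed in $U_1$. If it contained a ball, we could pass to a smaller ball whose image avoids $\partial\Omega$, contradicting Lemma 14. Removing these finitely many nowhere dense sets from $U_1$ leaves the required open set. ■

**Lemma 16** *Let $x,y\in\overline\Omega$, and let $f,f'$ be bounded inputs on $\Omega$. If*

$$(k*u[f])(x)=(k*u[f'])(y)\qquad\text{for all }u\in\mathcal P_{H+1},$$

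*then $x=y$ and $f=f'$ almost everywhere.*

**Proof** By the Stone–Weierstrass theorem, the uniform closure of $\mathcal Q_{H+1}$ on $\overline\Omega$ consists of all continuous functions that are constant on the classes of $\sim_{H+1}$. By Lemma 15 it contains $C_c(O)$. Apply the hypothesis to products $qu$ with $q\in\mathcal Q_{H+1}$, and let $q$ converge to an arbitrary element of $C_c(O)$. This gives, for every $u\in\mathcal P_{H+1}$,

$$k(x-z)\,u[f](z)=k(y-z)\,u[f'](z)\qquad\text{for almost every }z\in O. \tag{7}$$

For $u=1$, continuity gives $k=k(\cdot+y-x)$ on $x-O$. This open set meets $B_r$, so it contains some $v_j$. By Lemma 9(iii), $x=y$, and the open set $U=\{z\in O:k(x-z)\ne0\}$ is nonempty.

By (7), all features of level $H+1$ agree almost everywhere on $U$. Applying Lemma 12 a total of $H+1$ times gives $f=f'$ almost everywhere on $U^{(H+1)}=\Omega$. ■

**Remark (stability).** Consider a finite composition of convolutions and continuous pointwise maps, applied to uniformly bounded inputs. All its channels are uniformly bounded. Its output changes arbitrarily little in $L^\infty$, uniformly over the inputs, if the filter is perturbed slightly in $L^1$ and the pointwise maps are perturbed slightly on sufficiently large compact sets. This follows by induction from uniform continuity and the bound $\|k*u\|_\infty\le\|k\|_1\|u\|_\infty$.

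**Proof of Theorem 4** By induction on the level, every feature is uniformly bounded on $\mathcal G$ and defines a continuous map $\mathcal G\to L^1(\Omega)$. Hence the functions

$$(x,f)\mapsto(k*u[f])(x),\qquad u\in\mathcal P_{H+1},$$

are continuous on the compact space $\overline\Omega\times\mathcal G$. They separate its points by Lemma 16. Polynomials in them are therefore dense in $C(\overline\Omega\times\mathcal G)$, and each such polynomial is a feature of level $H+2$.

If $\mathcal R$ maps continuously into $C(\overline\Omega,\mathbb R^{c'})$, then $(x,f)\mapsto\mathcal R[f](x)$ is continuous. If $p<\infty$, first mollify the zero extension of $\mathcal R[f]$. The result is jointly continuous in $(x,f)$, and the $L^p$ error tends to zero uniformly because $\mathcal R(\mathcal G)$ is compact. In both cases we obtain $c'$ features of level $H+2$ that together approximate $\mathcal R$ within $\epsilon/2$, uniformly on $\mathcal G$.

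It remains to implement these features. We use the theorem of Leshno et al. (1993): for continuous nonpolynomial $\sigma$, finite sums $\sum_i\alpha_i\sigma(w_i\cdot\xi+\beta_i)$ are dense in the continuous functions on any compact subset of a Euclidean space.

*Case (a).* The features are computed by $H+2$ convolution layers, with pointwise polynomial maps before, between and after them. Approximate each polynomial map by such sums, and apply the stability remark.

*Case (b).* Keep the $c$ input channels and add $\max(c',2)$ working channels, initially zero. For distinct working channels $a,b$ and real $t$, allow the steps

$$a\mathrel{+}=t,\qquad a\mathrel{+}=tf_i,\qquad a\mathrel{+}=tb^2,\qquad a\mathrel{+}=tKb .$$

Call a feature $g$ *addable* if, for every $a$ and $t$, some finite sequence of steps adds $tg$ to $a$ and restores all other channels, whatever their initial contents. Constants and the $f_i$ are addable, as are linear combinations of addable features.

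If $g$ is addable, the sequence

$$a\mathrel{-}=tKb;\qquad b\mathrel{+}=g;\qquad a\mathrel{+}=tKb;\qquad b\mathrel{-}=g$$

shows that $Kg$ is addable. The sequence

$$a\mathrel{-}=tb^2;\quad b\mathrel{+}=g;\quad a\mathrel{+}=\tfrac t2b^2;\quad b\mathrel{-}=2g;\quad a\mathrel{+}=\tfrac t2b^2;\quad b\mathrel{+}=g$$

shows that $g^2$ is addable. Products follow by polarization, so every feature is addable. We can thus write the $c'$ required features into the working channels.

One further channel suffices to implement the steps. For $a\mathrel{+}=tKb$, copy $b$ into it, convolve, and add. For $a\mathrel{+}=tb^2$, use it to evaluate the terms of an approximation $\sum_i\alpha_i\sigma(w_ib+\beta_i)$ one at a time. The stability remark controls the total error. The number of channels is $c+\max(c',2)+1\le c+c'+2$. ■

### C.2. Depth and Generic Filters

**Proof of Proposition 5** Choose a nonempty open $U\subset\Omega$ such that $U^{(H-1)}$ is not dense in $\Omega$. Choose a nonzero smooth $\psi\ge0$ supported in $\Omega\setminus\overline{U^{(H-1)}}$. Let $\mathcal G=\{0,\psi\}$, and let $\mathcal R[f]$ be the constant field $\int_\Omega f$.

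With $L<H$ convolution layers, the output on $U$ depends only on the input on $U^{(L)}\subset U^{(H-1)}$. It is therefore the same for both inputs. On one of them the $L^p$ error is at least $\frac12|U|^{1/p}\int\psi$. ■

**Proof of Proposition 8** Let $F_1,F_2,\ldots$ be dense in $C(\overline\Omega\times\mathcal G)$. Let $\mathcal U_{i,l}$ be the set of integrable filters $k$ supported in $\overline{B_r}$ for which some $k$-Net with at most $H+2$ convolution layers satisfies

$$\sup_{f\in\mathcal G}\|\mathcal T[f]-F_i(\cdot,f)\|_\infty<1/l .$$

This set is open in the $L^1$ norm by stability. It contains every graded filter by Theorem 4.

Fix $k_0\in\mathcal D$ and an integer $s$, and take $2m_0\ge s$ in (2). Then $k_0+tk_*\in\mathcal U_{i,l}$ for $t\neq0$, and these filters tend to $k_0$ in $C^s$ as $t\to0$. Truncating and mollifying (2) approximates $k_*$ in $C^s$ by elements of $\mathcal D$. Thus $k_0$ is a $C^s$ limit of elements of $\mathcal U_{i,l}\cap\mathcal D$.

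Since $s$ is arbitrary, each $\mathcal U_{i,l}\cap\mathcal D$ is open and dense in $\mathcal D$. Their intersection is a dense $G_\delta$ by Baire's theorem. For a filter in this intersection, mollify the target as before and run one network for each output channel in parallel. ■

### C.3. Discretization Invariance

**Proof of Proposition 6** We claim that every channel of the continuum network agrees on each $S_i$ with a $C^d$ function whose norm $\|\cdot\|_*$ is bounded independently of $f\in\mathcal G_{V^*}$. Lemma 10 gives this for the input and shows that pointwise layers preserve it. For convolution layers it follows from $\|k*u\|_{C^d}\le\|k\|_{C^d}\|u\|_{L^1}$.

The norms $\|k(x-\cdot)\|_*$ are bounded uniformly in $x$. Applying the product estimate and (3) on each $S_i$ gives

$$\sup|K^Xu-Ku|\le C\,D(X)$$

for every continuum channel $u$. If $u^X$ is the corresponding discretized channel, then

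$$\sup|K^Xu^X-Ku|\le\|k\|_\infty\sup|u^X-u|+C\,D(X).$$

The discretized channels are bounded independently of $X$ and $f$, and the pointwise layers are Lipschitz on bounded sets. Induction over the layers proves the estimate.

If $\sigma$ is only continuous, approximate it on a large interval by a smooth function. This changes $\mathcal T$ and all $\mathcal T^X$ by a uniformly small amount, since every $K^X$ has norm at most $\|k\|_\infty$ on bounded functions. Apply the estimate to the smooth network, let $D(X)\to0$, and then let the approximation error tend to zero. ■

**Proof of Corollary 7** Functions with $V(g)\le V^*$ are bounded in $W^{1,1}((0,1)^d)$, and they are uniformly bounded by Lemma 10. By Rellich's compactness theorem, the closure of $\mathcal G$ in $L^1$ is compact and uniformly bounded. The uniformly continuous map $\mathcal R$ extends continuously to this closure. Apply Theorem 4 with accuracy $\epsilon/2$, followed by Proposition 6. ■

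## Appendix D. Limitations

**Size and conditioning** We bound either the number of convolution layers or the number of channels. We do not bound the number or size of the weights. The singularities in (2) are very faint, so the construction may be badly conditioned. The constant in Proposition 6 depends on the network, and hence on the requested accuracy.

**Other domains** The proof uses Euclidean convolution and the presence of a boundary. It does not cover the manifold setting of DIL. The corresponding statement is false on a flat torus, where every convolutional network with constant biases is translation equivariant.

**Exact depth and specific filters** For a graded filter, the least number of convolution layers needed for universality lies between $H$ and $H+2$, and we have not determined it exactly. Proposition 8 shows that generic smooth filters are universal, but gives no test for an individual one.
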